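# A Polynomial-Size Linear Program with Constant Integrality Gap for Capacitated Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study metric facility location with hard non-uniform capacities and unit demands. The natural linear relaxation has a constant integrality gap only if capacities may be exceeded. The relaxations known to have a constant gap without such a blowup have exponentially many constraints, and are not known to be solvable in polynomial time. We construct a relaxation of polynomial size that has a constant integrality gap with no blowup, together with a polynomial time rounding algorithm. Its constraints depend on the distances and the capacities, but not on the opening costs. This answers a question of An, Singh and Svensson.

## 1 Introduction

In capacitated facility location, clients and facilities lie in a metric space, and each facility has an opening cost and a capacity. We must open some facilities and assign every client to one of them within the capacities. The objective is the opening cost plus the total assignment distance.

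Local search approximates this problem within a constant [18]. Abrams, Meyerson, Munagala and Plotkin [1] pointed out that this is not enough when facility location is one part of a larger design problem. There one wants a linear program that can be written inside a larger one, and whose fractional solutions can all be rounded. They showed that the natural relaxation serves this purpose if capacities are blown up by a constant factor. We show that a larger program, still of polynomial size, needs no blowup.

**Our Results:** Let $N$ be the number of facilities and clients. All clients have unit demand.

**Theorem 1.1.** *There is an absolute constant $K^*$ with the following property. Given the metric and the capacities, one can construct in polynomial time a linear relaxation with $N^{O(1)}$ variables and constraints. For every choice of nonnegative opening costs, every feasible point can be rounded in polynomial time to an integral solution that respects all capacities and costs at most $K^*$ times as much.*

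It matters that the constraints are fixed before the opening costs are known. Otherwise one could run local search and add the resulting lower bound as a constraint. Here a single polytope works for all cost vectors, so each of its points yields a random integral solution that opens every facility with probability at most $K^*$ times its fractional value (Corollary 4.7).

Both $K^*$ and the exponent in the size are large. We do not improve the best approximation ratio.

**Previous Results:** Local search achieves ratio $5+\epsilon$ [3]. The natural relaxation has an unbounded gap, although its gap is constant with a blowup [1] or with equal opening costs [16].

An, Singh and Svensson [2] gave the first algorithmically usable relaxation with a constant gap in general, and Kao [12] improved the constant. That relaxation has exponentially many constraints and no known separation algorithm. It is used by alternating rounding attempts with cuts, and the cuts generated depend on the opening costs. The authors of [2] ask for a relaxation that can be solved in polynomial time and yields a constant approximation.

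Kolliopoulos and Moysoglou ruled out several routes to such a relaxation. These include Sherali–Adams liftings of the natural program [14], small formulations in the natural variables that do not look at the objective [13], and product relaxations [15]. Our program falls outside these classes because it has auxiliary variables built from the metric.

**Our Techniques:** As in [2], we open the facilities with large fractional value and finish with the rounding of [1]. The obstacle is a facility that has a tiny fractional value but absorbs an overflow that has nowhere else to go. We would like to condition on the event that no such facility is open nearby. The set of these facilities depends on the fractional solution, so there are exponentially many events we might need.

Instead we condition on a short *fingerprint* of the set of large open facilities. The difficulty is that a fractional solution is not a true distribution, so the linear constraints must themselves prove that fingerprints rarely collide. We use a multivariate polynomial, for which this can be proved one variable at a time.

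Fingerprints of nearby regions are merged into a Bloom filter [6], which lets the conditioning vary gradually across the metric space. A tree embedding [11] identifies the few regions that matter. Its logarithmic distortion goes into the number of bits in the filter, and so affects the size of the program but not its gap.

**Related Problems:** If all distances are zero, the problem becomes minimum knapsack, where the knapsack cover inequalities give a constant gap [7]. For weights written in binary, these can be approximated by formulations of quasi-polynomial size [4]. With unit demands all weights are small, and dynamic programming gives an exact compact formulation [17]. We use this connection between dynamic and linear programs throughout.

## 2 A Compact Relaxation

### 2.1 Integer Program Formulation

Let $I$ be the set of facilities, $J$ the set of clients, and $d$ a metric on $V=I\cup J$, where zero distances are allowed. Facility $i$ has opening cost $c_i\ge0$ and integer capacity $U_i\le|J|$. We assume that the instance is feasible. By adding facilities of capacity zero, we may assume that $N=|V|$ exceeds any fixed constant. The problem is

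$$\text{Minimize } \sum_i c_iy_i+\sum_{i,j}f_{ij}\,d(i,j)$$

$$\sum_i f_{ij}=1\ \ \forall j,\qquad \sum_j f_{ij}\le U_iy_i\ \ \forall i,\qquad f_{ij},y_i\in\{0,1\}\ \ \forall i,j.$$

A *profile* gives each facility a bit $Y_i\in\{0,1\}$ and an integer load $0\le\ell_i\le U_iY_i$. The loads need not add up to $|J|$. The *net load* of a set $A\subseteq V$ is

$$b(A)=\sum_{i\in A\cap I}\ell_i-|A\cap J|.$$

For $S\subseteq I$, the *reference profile* opens exactly $S$ and fills each facility of $S$ to capacity. A superscript $S$, as in $b^S(A)$, denotes the value of a function on this profile.

### 2.2 Summaries of a Solution

Let $M=\lceil\log_2N\rceil$, and let $\Delta$ be the least power of two that is at least $N^4$. Powers of two always have nonnegative exponents. For an integer $s$ and $p\ne p'$, put

$$d_s(p,p')=\min\{\Delta,\ \lfloor d(p,p')/2^s\rfloor+1\}.$$

This is a metric. As $s$ ranges over the integers, each distance changes $O(\log N)$ times, so there are only $O(N^2\log N)$ distinct metrics $d_s$.

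A *hierarchy* $H$ is a sequence of nested partitions of $V$. Level $0$ consists of singletons, and the parts at level $l$ have diameter at most $2^l$. Let $d_H(p,p')$ be the sum of $2^l$ over the levels that separate $p$ from $p'$. We use the following known result.

**Lemma 2.1 ([10, 11]).** *For an $N$-point metric $d'$ with distances in $[1,\Delta]$, one can compute in polynomial time a distribution on polynomially many hierarchies such that $\mathbf E_H\,d_H(p,p')=O(\log N)\,d'(p,p')$ for all $p,p'$.*

A *block* consists of a metric $d_s$, one of its hierarchies from Lemma 2.1, and a power of two $r\le\Delta/64$. Inside a block we use the following conventions.

- We write $d$ for $d_s$, write $B(v,\rho)$ for closed balls, and put $R=64r$.
- A *cluster* $C$ is a part at a level $l$ with $2^l\le r$. Its size is $r_C=2^l$, and it has a fixed center $o(C)\in C$. A set that occurs at several levels counts once for each level.
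- The clusters of size $r$ are the *cells*.
- We fix a rooted binary tree with leaf set $V$ in which every cluster is the leaf set of a node. We identify nodes with their leaf sets.

A *program* computes a state at every node of this tree from a profile. Its *rules* give the state at a facility leaf as a function of $(Y_i,\ell_i)$, the state at a client leaf as a constant, and the state at an inner node as a function of the states of its two children. Each block has the following programs.

**Loads.** At node $A$, this program stores $b(A)$. If $A$ lies in a cell, it also stores $\sum_{C\subseteq A}r_C|b(C)|$. At a cell $Z$, the latter number is the *weight* $W_Z$.

**Cones.** For each $v\in V$, let $\kappa_v(p)=\max\{0,4r-d(v,p)\}$. A program adds up $\Phi_v=\sum_p\kappa_v(p)\,b(\{p\})$.

**Fingerprints.** Let $\beta=\lceil\sqrt M\rceil$. Name the facilities by distinct strings $(i_1,\dots,i_m)$ over $\{0,\dots,\beta-1\}$, where $m=O(\log N/\log\log N)$. Fix a prime $q$ between $Mm\beta$ and $2Mm\beta$. For a seed $\sigma\in\mathbb F_q^m$, a power of two $g\le M\Delta^2$ and a node $A$, let

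$$F_{A,g}=\sum_{i\in A:\ rU_i\ge g}Y_i\,\sigma_1^{i_1}\cdots\sigma_m^{i_m}\in\mathbb F_q .$$

There is one program for each pair $(\sigma,g)$.

We also need partial sums. Fix a cell $Z$, a value $g$, a facility $i$, an index $u\le m$, and $\sigma_1,\dots,\sigma_{u-1}$. A program adds up the vector $P_u\in\mathbb F_q^\beta$ given by

$$P_u(x)=\sum_{i'}Y_{i'}\,\sigma_1^{i'_1}\cdots\sigma_{u-1}^{i'_{u-1}}.$$

The sum is over those $i'\in Z$ with $rU_{i'}\ge g$ that have $i'_u=x$ and agree with $i$ in all later digits.

**Neighborhood weights.** For an integer $t\in[-R,R]$, define

$$\rho_1(t)=r+\tfrac t{64},\qquad \rho_2(t)=3r-\tfrac t{64},\qquad \rho_3(t)=5r+\tfrac t{64}.$$

Thus $0\le\rho_1\le2r\le\rho_2\le4r\le\rho_3\le6r$. For each $(v,t)$, a program adds up $W_Z$ over the cells with $d(v,o(Z))\le\rho_3(t)$. The profile is *overloaded* at $(v,t,g_0)$ if this sum exceeds $Mg_0$.

**Sketches.** Fix a polynomial-size family of hash functions $\eta$ from pairs (cell, element of $\mathbb F_q$) to $\{1,\dots,M\}$, such that two distinct pairs collide with probability at most $1/M$ [9]. Given $v,t,\sigma,\eta$, define

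$$\mathrm{Strong}_g=\{\eta(Z,F_{Z,g}):\ d(v,o(Z))\le\rho_1(t),\ W_Z\ge2g\},$$

$$\mathrm{Weak}_g=\{\eta(Z,F_{Z,g}):\ d(v,o(Z))\le\rho_2(t),\ W_Z\ge g\}.$$

For each power of two $g_0\le\Delta^2$, a program computes the *sketch*. This is the symbol $\bot$ if the profile is overloaded at $(v,t,g_0)$. Otherwise it is the list of these sets for all powers of two $g\ge g_0$.

**Lemma 2.2.** *There are polynomially many programs, and each has polynomially many states at every node.*

*Proof.* Since $\log q=O(\log\log N)$, both $q^m$ and $q^\beta$ are $N^{O(1)}$. All stored integers are polynomially bounded. This settles everything except the states of a sketch.

Inside a cell, a sketch program runs the load program and the fingerprint programs for $g_0\le g\le Mg_0$. Larger values of $g$ give empty sets unless the profile is overloaded. These $O(\log M)$ fingerprints take $O((\log\log N)^2)$ bits.

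At a union of cells, it stores either $\bot$ or the weight and the sets accumulated so far. In the latter case, the two sets for $g=2^ag_0$ have at most $M/2^a$ elements each. The number of possible lists is therefore at most $\prod_{a\ge0}(e2^a)^{2M/2^a}=2^{O(M)}$. □

### 2.3 The Linear Program

We apply a constant number of Sherali–Adams rounds [20] to these summaries. The *quantities* are:

- the facility serving each client;
- the pair $(Y_i,\ell_i)$ of each facility;
- the state of each program at each node.

For every assignment $\alpha$ of values to at most $100$ quantities, there is a variable $\Pr[\alpha]\ge0$. The constraints are as follows.

1. The empty assignment has value $1$. Summing $\Pr[\alpha]$ over the values of one quantity gives the variable of the restricted assignment.
2. $\Pr[\alpha]=0$ if $\alpha$ assigns all quantities in some rule and violates that rule.
3. For every facility $i$ and every $\alpha$ on at most $99$ quantities,
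$$\sum_j\Pr[\alpha,\ j\text{ is served by }i]=\sum_{x}x\,\Pr[\alpha,\ \ell_i=x].$$

Put $y_i=\Pr[Y_i=1]$ and $f_{ij}=\Pr[j\text{ is served by }i]$, and use the objective of Section 2.1. We call this program (LP). Every integral solution gives a feasible point of the same cost. By Lemma 2.2, (LP) can be written down in polynomial time. Its constraints do not involve the $c_i$.

From now on we fix a feasible point. It defines an expectation $\tilde{\mathbf E}$ for functions of at most $100$ quantities, which we extend linearly to sums of such functions. Let $X_{ij}$ be the indicator that $j$ is served by $i$.

Not every valid inequality is preserved by $\tilde{\mathbf E}$, so we identify a class that is. Consider an inequality $\sum_aG_a\ge0$ that holds for all profiles and all choices of serving facilities. Call it *local* if there are a set $Q$ of at most ten quantities and a set of at most ten programs such that each $G_a$ depends only on $Q$ and on the states of these programs at one node. The node may vary with $a$. All programs involved must belong to one block, and $(Y_i,\ell_i)$ counts as a state at leaf $i$.

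The next lemma is the usual gluing argument on trees; see [5, 17].

**Lemma 2.3.** *Every local inequality remains true after applying $\tilde{\mathbf E}$.*

*Proof.* Add to the given programs those that occur in $Q$, for at most twenty in all. Condition on a value $\alpha$ of $Q$ with $\Pr[\alpha]>0$.

For each inner node, (LP) gives a joint distribution of the states at that node and its two children. These distributions agree on shared nodes, so we can sample all states from the root down. By constraint 2, the sample obeys every rule. It therefore consists of the true states of a random profile.

This profile has the prescribed marginals at every node, and in particular it agrees with $\alpha$. So the conditional value of $\sum_a\tilde{\mathbf E}G_a$ is a true expectation of a nonnegative function. Now average over $\alpha$. □

**Lemma 2.4.** *If a state records $\Phi=\sum_p\kappa(p)\,b(\{p\})$ for a fixed function $\kappa$, then $\tilde{\mathbf E}|\Phi|\le\sum_{i,j}f_{ij}|\kappa(i)-\kappa(j)|$.*

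*Proof.* The identity $|\Phi|=\operatorname{sgn}(\Phi)\big(\sum_i\kappa(i)\ell_i-\sum_j\kappa(j)\big)$ is local. By constraints 1 and 3, the expectation of its right side is $\sum_{i,j}(\kappa(i)-\kappa(j))\,\tilde{\mathbf E}[\operatorname{sgn}(\Phi)X_{ij}]$. □

We next carry out the argument of Schwartz [19] inside (LP).

**Lemma 2.5.** *Let $Z$ be a cell, and let $i\in Z\setminus S$ be a facility with $rU_i\ge g$. Let $G\ge0$ be a function of at most five quantities of the block. Suppose that $G$ does not depend on $\sigma$ and vanishes when $Y_i=0$. Then, for uniformly random $\sigma$,*

$$\mathbf E_\sigma\,\tilde{\mathbf E}\big[G\cdot\mathbf 1\{F_{Z,g}=F^S_{Z,g}\}\big]\le\tilde{\mathbf E}[G]/M.$$

*Proof.* Let $A_u$ be the indicator that $\sum_x\sigma_u^xP_u(x)$ equals its value on the reference profile, and let $A_0=1-Y_i$. Then $GA_0=0$, and $A_m$ indicates that the fingerprints agree.

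The entry $P_u(i_u)$ equals $\sum_x\sigma_{u-1}^xP_{u-1}(x)$, or $Y_i$ when $u=1$. So $A_{u-1}=0$ implies $P_u\neq P_u^S$, which gives the local inequality

$$GA_u\le GA_{u-1}+GA_u\mathbf 1\{P_u\ne P_u^S\}.$$

The quantity $P_u$ does not depend on $\sigma_u$. For each of its values other than $P_u^S$, fewer than $\beta$ choices of $\sigma_u$ make $A_u=1$. Hence the last term has average expectation at most $(\beta/q)\,\tilde{\mathbf E}[G]$. Sum over $u$ and use $q\ge Mm\beta$. □

## 3 Rounding the Fractional Solution

In this section $d$ is the original metric. Let $\mathrm{Con}=\sum_{i,j}f_{ij}\,d(i,j)$. Let $K\ge1$ be an absolute constant, to be fixed in Lemma 4.5, and put

$$S=\{i:\ y_i>1/(8K)\}.$$

### 3.1 Algorithm

We open $S$. The following *residual program* moves clients to points of $V$ and serves what it can from $S$. It spreads the remaining demand $D_p$ at each point $p$ over the other facilities. Its variables are $z_{jp},D_p,x_{ip}\ge0$, for $j\in J$, $p\in V$ and $i\in I\setminus S$.

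$$\text{Minimize }\sum_{j,p}z_{jp}\,d(j,p)+\sum_{i,p}x_{ip}\,d(i,p)$$

$$\begin{array}{rcll}
\sum_pz_{jp}&=&1&\forall j\\
\sum_jz_{jp}&\le&U_p\mathbf 1\{p\in S\}+D_p&\forall p\\
\sum_ix_{ip}&=&D_p&\forall p\\
x_{ip}&\le&Ky_iD_p&\forall i,p\\
\sum_px_{ip}&\le&Ky_iU_i&\forall i
\end{array}$$

**Algorithm 1** Rounding a feasible point of (LP)

```
1: Open every facility in S.
2: Compute an optimal solution (z, D, x) of the residual program.
3: Open further facilities to serve the demands D, using Lemma 3.2.
4: Assign the clients to the open facilities by a minimum cost flow.
```

### 3.2 Analysis

**Lemma 3.1.** *The residual program is feasible.*

*Proof.* Let $h=|J|-\sum_{i\in S}U_i$. If $h\le0$, take $D=0$. Otherwise, use the local inequality

$$\sum_{i\notin S}Y_i\min\{U_i,h\}\ge h-|b(V)|.$$

Lemma 2.4 gives $\tilde{\mathbf E}|b(V)|=0$, so $\sum_{i\notin S}y_i\min\{U_i,h\}\ge h$. Place all $h$ units of residual demand at one point, and send at most $y_i\min\{U_i,h\}$ of them to each $i\notin S$. □

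The next lemma is the greedy rounding of [1], in the form we need. We include a proof for completeness.

**Lemma 3.2.** *Suppose that $\hat y_i\le1/8$, $\sum_ix_{ip}=D_p$, $0\le x_{ip}\le\hat y_iD_p$ and $\sum_px_{ip}\le\hat y_iU_i$ for all $i,p$. In polynomial time, one can open some of these facilities and route all demands to them fractionally within their capacities, at total cost at most $40\big(\sum_ic_i\hat y_i+\sum_{i,p}x_{ip}\,d(i,p)\big)$.*

*Proof.* Ignore points with $D_p=0$. Let $a_p=\sum_ix_{ip}\,d(i,p)/D_p$, and delete the flows with $d(i,p)>2a_p$. Each $p$ keeps at least $D_p/2$ flow. We proceed in phases while flow remains. After each phase, we discard all remaining flow of any $p$ that has less than $D_p/4$ left.

Consider a facility $i$ with remaining flow $L_i>0$. Let $\bar a_i=\sum_px_{ip}a_p/L_i$, and let $N_i$ be the set of points $p$ with $x_{ip}>0$ and $a_p\le2\bar a_i$. These points send at least $L_i/2$. Hence

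$$L_i\le\hat y_iU_i',\qquad\text{where }U_i'=\min\Big\{U_i,\ 2\sum_{p\in N_i}D_p\Big\}.$$

In a phase, we open the facility $i^*$ that minimizes $\bar a_i+c_i/U_i'$, and commit exactly $U'_{i^*}/8$ flow to it. We take all of its own flow first, and then flow of other facilities that serve $N_{i^*}$. There is enough, because each $p\in N_{i^*}$ has at least $D_p/4$ left. From each facility $i$ we take the same fraction of all its flows, and we reduce $\hat y_i$ by that fraction. This preserves the two upper bounds on $x$.

Let $\xi$ be the resulting drop in $\sum_ic_i\hat y_i+\sum_{i,p}x_{ip}a_p$. Each unit taken from $i$ contributes at least $\bar a_i+c_i/U'_i$ to it. By the choice of $i^*$,

$$\xi\ge c_{i^*}/8+\bar a_{i^*}U'_{i^*}/8.$$

Also, $\xi$ is at least the total of $a_p$ over the committed flow. A committed unit of $p$ travels at most $2a_p+8\bar a_{i^*}$. So the phase costs at most $10\xi$.

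An opened facility has no remaining flow, so no facility is chosen twice. At the end, every $p$ has committed at least $D_p/4$. Scaling each point's committed flow by a factor of at most $4$ serves all demand, with loads at most $U_i/2$. □

It remains to show that the residual program has value $O(\mathrm{Con})$. We work with its dual.

**Lemma 3.3.** *Let $(z,D,x)$ be optimal. There are a $1$-Lipschitz function $\phi:V\to\mathbb R_{\ge0}$ and numbers $w_i\ge0$ for $i\notin S$ such that, with $\Gamma=\sum_j\phi(j)-\sum_{i\in S}U_i\phi(i)$:*

*(a) the optimal value is $\Gamma-K\sum_{i\notin S}y_iU_iw_i$;*

*(b) for every $p$, the facilities $i\notin S$ with $d(i,p)+w_i<\phi(p)$ have total $y$-value less than $1/K$;*

*(c) $\sum_jz_{jp}=U_p\mathbf 1\{p\in S\}+D_p$ whenever $\phi(p)>0$, and $\Gamma=\sum_{j,p}z_{jp}\,d(j,p)+\sum_pD_p\phi(p)$;*

*(d) $\max\phi\le\Gamma$.*

*Proof.* Attach multipliers $\phi(p)\ge0$ and $w_i\ge0$ to the second and the last family of constraints. The Lagrangian is bounded below exactly when

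$$\phi(p)\le\sum_i\theta_i\,(d(i,p)+w_i)$$

for every $p$ and every probability vector $\theta$ on $I\setminus S$ with $\theta\le Ky$. This condition implies (b), and it is preserved when $\phi$ is lowered. When it holds, the minimum of the Lagrangian is

$$\sum_j\min_p\big(d(j,p)+\phi(p)\big)-\sum_{i\in S}U_i\phi(i)-K\sum_{i\notin S}y_iU_iw_i.$$

Start from optimal multipliers and replace $\phi(v)$ by $\min_p(d(v,p)+\phi(p))$. This keeps them optimal and makes $\phi$ $1$-Lipschitz, which gives (a).

We have $\Gamma=\int_0^\infty n(t)\,dt$, where

$$n(t)=|\{j:\phi(j)>t\}|-\sum_{i\in S:\ \phi(i)>t}U_i$$

is an integer. Replace $\phi(v)$ by the measure of $\{t\in[0,\phi(v)):n(t)\ge1\}$. This lowers $\phi$, keeps it $1$-Lipschitz, does not decrease $\Gamma$, and gives (d). The multipliers are still optimal, so complementary slackness gives (c). □

## 4 Bounding the Dual

We will split $\phi$ into pieces, one for each scale. Section 4.1 bounds the contribution of one piece, and Section 4.2 adds up the bounds. The constants hidden in $O(\cdot)$ are absolute and do not depend on $K$.

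### 4.1 One Scale

Fix a block, with the conventions of Section 2.2. Let $\omega:V\to\{0,\dots,R\}$ be $2$-Lipschitz, and let $\Omega$ be the set of points within distance $8r$ of its support. Assume that

$$\sum_jz_{jp}=U_p\mathbf 1\{p\in S\}+D_p\qquad\text{for all }p\in\Omega.\tag{1}$$

Define a measure $\mu$ on $\Omega$ as the sum of three parts:

- each pair $(j,p)$ puts mass $z_{jp}\,d(j,p)$ on each of its endpoints that lies in $\Omega$;
- each $p\in\Omega$ has mass $RD_p$;
- each cell $Z\subseteq\Omega$ puts mass $W_Z^S/M$ on its center.

Write

$$\mathrm{Con}(\Omega)=\sum_{i\in\Omega\text{ or }j\in\Omega}f_{ij}\,d(i,j),\qquad\gamma_i=\min\{rU_i,\ 1+\mu(B(i,15r))\}.$$

For an integer $t\in[-R,R]$, let $g(v,t)$ be the least power of two that is at least $4\mu(B(v,13r-t/64))$. Since $\mu(\Omega)\le2\Delta N^2$, we have $g(v,t)\le\Delta^2$.

Fix seeds $\sigma$ and $\eta$. The *alarm* $T(v,t)\in\{0,1\}$ equals $1$ if the profile is overloaded at $(v,t,g(v,t))$, or if for some power of two $g\ge g(v,t)$,

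$$\mathrm{Strong}_g\not\subseteq\mathrm{Weak}^S_g\qquad\text{or}\qquad\mathrm{Strong}^S_g\not\subseteq\mathrm{Weak}_g.$$

It is a function of a single sketch. For integers $t\ge0$, let $\chi(v,t)=1-T(v,t)$ if $t<\omega(v)$, and let $\chi(v,t)=0$ otherwise.

**Lemma 4.1.** *Suppose $t'\ge t+64\,d(v,v')$. On every profile, $T(v,t)\le T(v',t')$ and $\chi(v',t')\le\chi(v,t)$, whenever these are defined.*

*Proof.* Passing from $(v,t)$ to $(v',t')$ enlarges the balls of radius $\rho_1$ and $\rho_3$. It shrinks the ball of radius $\rho_2$ and the ball that defines $g(v,t)$. So the strong sets grow, the weak sets shrink, the neighborhood weight grows, and the threshold does not increase. This proves the first claim. For the second, note also that $t'<\omega(v')$ implies $t<\omega(v)$. □

Define

$$\psi(v)=\sum_{t\ge0}\chi(v,t),\qquad\delta(v)=\omega(v)-\psi(v)=\sum_{0\le t<\omega(v)}T(v,t).$$

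Thus $\psi$ is $\omega$, lowered around the places where the profile differs visibly from the reference. We have

$$\sum_j\omega(j)-\sum_{i\in S}U_i\omega(i)=E_1+E_2+E_3,\tag{2}$$

where

$$E_1=\tilde{\mathbf E}\Big[\sum_j\psi(j)-\sum_i\psi(i)\ell_i\Big],$$

$$E_2=\tilde{\mathbf E}\Big[\sum_i\psi(i)(\ell_i-\ell_i^S)\Big],$$

$$E_3=\tilde{\mathbf E}\Big[\sum_j\delta(j)-\sum_{i\in S}U_i\delta(i)\Big].$$

The function $\psi(v)$ involves many sketches, so we always expand it and apply Lemma 2.3 term by term.

**Lemma 4.2.** $E_1\le64\,\mathrm{Con}(\Omega)$.

*Proof.* By constraints 1 and 3, $E_1=\sum_{i,j}\tilde{\mathbf E}[X_{ij}(\psi(j)-\psi(i))]$. With $a=64\,d(i,j)$,

$$\psi(j)-\psi(i)=\sum_{0\le t<a}\chi(j,t)+\sum_{t\ge0}\big(\chi(j,t+a)-\chi(i,t)\big).$$

Each term of the second sum is nonpositive by Lemma 4.1, and it involves only two sketches. The first sum has $a$ terms, each at most $1$, and it vanishes unless $\omega(j)>0$. □

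The next lemma says that a facility outside $S$ cannot contribute much without raising an alarm.

**Lemma 4.3.** *For independent uniform $\sigma$ and $\eta$, we have $\mathbf E_{\sigma,\eta}\,E_2=O\big(\sum_{i\in\Omega\setminus S}y_i\gamma_i\big)$.*

*Proof.* We first write $\psi$ as a nonnegative combination of clusters. Put $t_C=128(r_C-1)$. For a cluster $C$ with parent cluster $C'$, let

$$\lambda_C=\sum_{t\ge0}\big(\chi(o(C),t+t_C)-\chi(o(C'),t+t_{C'})\big).$$

For a cell, omit the subtracted terms. By telescoping, $\psi(v)=\sum_{C\ni v}\lambda_C$. Therefore

$$E_2=\sum_C\tilde{\mathbf E}\big[\lambda_C\,(b(C)-b^S(C))\big].$$

Only cells that meet the support of $\omega$ contribute. Fix such a cell $Z$, and write $T_Z=T(o(Z),-R)$ and $g_Z=g(o(Z),-R)$.

For $C\subseteq Z$, we have $t_{C'}-t_C=128r_C\ge64\,d(o(C),o(C'))$. Lemma 4.1 gives three facts, each about two sketches:

- every term of $\lambda_C$ is nonnegative;
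- $\chi(o(C'),t+t_{C'})\ge\chi(o(C),t+t_C+256r_C)$;
- $\chi(o(C),t)\le1-T_Z$ for all $t\ge0$.

The first fact lets us replace $b(C)-b^S(C)$ by its positive part. By the second, $\lambda_C$ telescopes to at most $256r_C$ terms of the form $\chi(o(C),t)$. This also holds for $C=Z$, which has at most $R$ nonzero terms. By the third fact, the contribution of $Z$ to $E_2$ is at most

$$256\,\tilde{\mathbf E}\Big[(1-T_Z)\sum_{C\subseteq Z}r_C\,(b(C)-b^S(C))_+\Big].$$

The inner sum is at most $W_Z+W^S_Z$. It is also at most $\sum_{i\in Z\setminus S}2rU_iY_i$, since no facility of $S$ exceeds its reference load. So it is at most $4\sum_{i\in Z\setminus S}Y_ih_i$, where

$$h_i=\min\big\{rU_i,\ \tfrac12\max\{W_Z,W_Z^S\}\big\}.$$

This inequality, multiplied by $1-T_Z$, is local. We have $h_i\le rU_i$ and $g_Z\le1+8\mu(B(i,15r))$. Hence it suffices to prove that for $i\in Z\setminus S$,

$$\mathbf E_{\sigma,\eta}\,\tilde{\mathbf E}\big[Y_ih_i(1-T_Z)\big]\le5\,y_i\,g_Z.\tag{3}$$

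For a power of two $g$, let $G_g$ be the indicator that $Y_i=1$, that $g\le h_i<2g$, and that the profile is not overloaded at $(o(Z),-R,g_Z)$. We read the last condition from the neighborhood weight, so $G_g$ does not depend on the seeds.

By the definition of $\mu$, the reference profile is not overloaded there. If $T_Z=0$, then neither profile is overloaded, and so $h_i\le Mg_Z$. This gives the local inequality

$$Y_ih_i(1-T_Z)\le Y_ig_Z+\sum_{g_Z\le g\le Mg_Z}2g\,G_g(1-T_Z).\tag{4}$$

Suppose that $G_g=1$ and $T_Z=0$ for some $g$ in this range. Of the two profiles, the one in which $Z$ is heavier gives it weight at least $2g$. So the hash of $Z$ lies in that profile's strong set, and hence in the other profile's weak set. One of the following must then hold:

1. $F_{Z,g}=F^S_{Z,g}$.
2. The pair $(Z,F_{Z,g})$ of the heavier profile collides under $\eta$ with a different pair $(Z',F_{Z',g})$ of the other profile. Here $d(o(Z),o(Z'))\le4r$, and $Z'$ has weight at least $g$ in the other profile.

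The union bound over these events is a local inequality, with the node $Z'$ varying.

Since $rU_i\ge h_i\ge g$, Lemma 2.5 applies to the first event. Its average contribution is at most $\tilde{\mathbf E}[G_g]/M\le(g_Z/g)\,\tilde{\mathbf E}[G_g]$.

The quantities in the second event do not depend on $\eta$. Averaging over $\eta$ thus replaces each collision indicator by a number at most $1/M$. Since the other profile is not overloaded, there are at most $Mg_Z/g$ eligible cells $Z'$, and this is again a local inequality. So the second event also contributes at most $(g_Z/g)\,\tilde{\mathbf E}[G_g]$.

Substituting in (4) and using $\sum_gG_g\le Y_i$ proves (3). □

Finally, we pay for the alarms that are raised.

**Lemma 4.4.** *For all seeds,*

$$E_3=O\Big(\mathrm{Con}(\Omega)+\frac1M\sum_{Z\subseteq\Omega}\tilde{\mathbf E}W_Z+\sum_{i\in\Omega\setminus S}y_i\gamma_i\Big).$$

*Proof.* By (1),

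$$E_3=\sum_{j,p}z_{jp}\,\tilde{\mathbf E}[\delta(j)-\delta(p)]+\sum_pD_p\,\tilde{\mathbf E}\delta(p).$$

By Lemma 4.1, the term $T(j,t)$ of $\delta(j)$ is at most the term $T(p,t+64\,d(j,p))$ of $\delta(p)$. The latter term exists for all but at most $66\,d(j,p)$ values of $t$. Also, $T(v,t)\le T(v,R)$ for every $t$. Hence

$$E_3\le66\sum_{v:\ \omega(v)>0}\mu(v)\,\tilde{\mathbf E}\,T(v,R).\tag{5}$$

Fix $v$ with $\omega(v)>0$, and put $g_v=g(v,R)\ge4\mu(B(v,12r))$. We claim that on every profile,

$$T(v,R)\le\sum_{Z:\ d(v,o(Z))\le6r}\frac{W_Z}{Mg_v}+\frac{4|\Phi_v|}{g_v}+\sum_{i\in B(v,4r)\setminus S}Y_i\min\Big\{1,\frac{32rU_i}{g_v}\Big\}.\tag{6}$$

This is clear if the profile is overloaded. If the alarm is raised for the other reason, there are $g\ge g_v$ and a cell $Z\subseteq B(v,3r)$ that has weight at least $2g$ in one profile. In the other profile, $Z$ has either weight less than $g$ or a different fingerprint. Let $\Lambda=\sum_{i\in Z}|\ell_i-\ell_i^S|$.

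- In the first case, $g\le|W_Z-W_Z^S|\le2r\Lambda$.
- In the second case, some $i\in Z$ with $rU_i\ge g$ is open in exactly one of the profiles. If $i\notin S$, its term in (6) equals $1$ and we are done. If $i\in S$, then $\ell_i=0$, so $r\Lambda\ge g$.

We may thus assume that $r\Lambda\ge g_v/2$. Since $\kappa_v\ge r$ on $Z$, and $\ell_i\le\ell^S_i$ for $i\in S$,

$$\frac{g_v}2\le\sum_i\kappa_v(i)\,|\ell_i-\ell_i^S|=\Phi_v^S-\Phi_v+2\sum_{i\notin S}\kappa_v(i)\,\ell_i.$$

By (1) and $D\ge0$,

$$\Phi_v^S\le\sum_{j,p}z_{jp}\big(\kappa_v(p)-\kappa_v(j)\big)\le\mu(B(v,4r))\le g_v/4.$$

Therefore $g_v/4\le|\Phi_v|+8r\sum_{i\in B(v,4r)\setminus S}Y_iU_i$. Dividing by $g_v/4$ and truncating the facility terms at $1$ proves (6).

Inequality (6) is local, so we may substitute it in (5). By Lemma 2.4, $\tilde{\mathbf E}|\Phi_v|$ is at most the sum of $f_{ij}\,d(i,j)$ over pairs with an endpoint in $B(v,4r)$.

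Now exchange the order of summation. For any point $p$ and any $v\in B(p,6r)$, we have $B(p,6r)\subseteq B(v,12r)$. Consequently,

$$\sum_{v\in B(p,6r)}\mu(v)/g_v\le1/4.$$

So each $\tilde{\mathbf E}W_Z/M$ and each $f_{ij}\,d(i,j)$ receives a bounded coefficient. Each $y_i$ receives a coefficient $O(\min\{\mu(B(i,4r)),\,rU_i\})$. All cells and facilities that occur lie in $\Omega$, and all pairs that occur have an endpoint in $\Omega$. □

### 4.2 Summing over the Scales

We return to writing $d$ for the original metric.

**Lemma 4.5.** *If $K$ is a sufficiently large absolute constant, the residual program has value at most $K\cdot\mathrm{Con}$.*

*Proof.* Take $\phi,w,\Gamma$ from Lemma 3.3. If $\Gamma=0$, we are done by (a). Otherwise, choose $s$ with $\Delta/2<\Gamma/2^s\le\Delta$, and put

$$\hat\phi=\lfloor\phi/2^s\rfloor,\qquad\hat w=w/2^s.$$

By (d), $\hat\phi$ takes values in $\{0,\dots,\Delta\}$. It is $1$-Lipschitz for $d_s$.

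For each power of two $R\le\Delta$, define

$$\omega_R=\max\big\{0,\ \min\{2\hat\phi-R,\ 2R-\hat\phi\}\big\},\qquad\Gamma_R=\sum_j\omega_R(j)-\sum_{i\in S}U_i\omega_R(i).$$

Each $\omega_R$ is $2$-Lipschitz with values in $\{0,\dots,R\}$, and $\sum_R\omega_R=\hat\phi$. Hence $\sum_R\Gamma_R\ge\Gamma/2^s-N$. The scales $R<64$ contribute $O(N)$ in total.

Fix $R=64r\ge64$, and let $\Omega_R$ be the set $\Omega$ for $\omega_R$. On this set,

$$24r<\hat\phi<136r.\tag{7}$$

In particular, (1) holds by Lemma 3.3(c). So Section 4.1 applies in the block $(d_s,H,r)$, for each hierarchy $H$ of $d_s$.

We first bound $\sum y_i\gamma_i$. If $\hat w_i>r$, then $\gamma_i\le U_i\hat w_i$. For the other facilities we use $\gamma_i\le1+\mu(B(i,15r))$. Consider a point $p\in\Omega_R$. A facility $i\notin S$ with $\hat w_i\le r$ and $d_s(i,p)\le15r$ satisfies

$$d(i,p)+w_i\le16r\cdot2^s<\phi(p),$$

by (7). By Lemma 3.3(b), such facilities have total $y$-value less than $1/K$. It follows that

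$$\sum_{i\in\Omega_R\setminus S}y_i\gamma_i\le\sum_{i\in\Omega_R\setminus S}y_iU_i\hat w_i+\frac{\mu(\Omega_R)}K+N.\tag{8}$$

Next we average over $H$. Let $\sum'$ denote a sum over pairs with an endpoint in $\Omega_R$. Lemma 2.4, applied to each $b(C)$, gives

$$\sum_{Z\subseteq\Omega_R}\tilde{\mathbf E}W_Z\le2\sum{}'f_{ij}\,d_H(i,j).$$

By (1), for $C\subseteq\Omega_R$, the value $|b^S(C)|$ is at most the $z$-flow across $C$ plus $\sum_{p\in C}D_p$. Thus

$$\sum_{Z\subseteq\Omega_R}W^S_Z\le2\sum{}'z_{jp}\,d_H(j,p)+2r\sum_{p\in\Omega_R}D_p.$$

Both sums enter our bounds divided by $M$, which cancels the factor $O(\log N)$ of Lemma 2.1. The left side of (2) does not depend on $H$, $\sigma$ or $\eta$. Averaging over all three, and using Lemmas 4.2–4.4 and (8), we obtain

$$\Gamma_R=O\Big(\sum{}'f_{ij}\,d_s(i,j)+\sum_{i\in\Omega_R\setminus S}y_iU_i\hat w_i+\frac1K\Big(\sum{}'z_{jp}\,d_s(j,p)+R\sum_{p\in\Omega_R}D_p\Big)+N\Big).$$

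Now sum over $R$. By (7), each point lies in at most three of the sets $\Omega_R$, and $R=O(\hat\phi)$ on $\Omega_R$. Also, $d_s\le d/2^s+1$. By Lemma 3.3(c), the terms multiplied by $1/K$ add up to $O(\Gamma/2^s+N)$. Multiplying by $2^s$ gives

$$\Gamma=O\Big(\mathrm{Con}+\sum_{i\notin S}y_iU_iw_i+\frac\Gamma K+2^sN\log N\Big).$$

Since $2^s<2\Gamma/N^4$ and $N$ is large, the last term can be absorbed into the left side. So for an absolute constant $K_1$ that does not depend on $K$,

$$\Gamma\le K_1\Big(\mathrm{Con}+\sum_{i\notin S}y_iU_iw_i+\frac\Gamma K\Big).$$

For $K\ge2K_1$, this gives $\Gamma-K\sum_{i\notin S}y_iU_iw_i\le K\cdot\mathrm{Con}$. By Lemma 3.3(a), the left side is the value of the residual program. □

**Theorem 4.6.** *Given any feasible point of (LP) and any nonnegative opening costs, Algorithm 1 runs in polynomial time, respects every capacity, and returns a solution of cost at most $40K\big(\sum_ic_iy_i+\mathrm{Con}\big)$.*

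*Proof.* Opening $S$ costs at most $8K\sum_{i\in S}c_iy_i$. For $i\notin S$, we have $Ky_i\le1/8$, so Lemma 3.2 applies with $\hat y=Ky$.

Send the clients along $z$. At each $p\in S$, serve up to $U_p$ units. At most $D_p$ units remain at any point $p$, and we route them as in Lemma 3.2. This is a fractional assignment to open facilities that respects all capacities.

By the triangle inequality and Lemma 4.5, its cost, including all opening costs, is at most $40K\big(\sum_ic_iy_i+\mathrm{Con}\big)$. Capacities are integers, so the minimum cost flow in Step 4 is integral and costs no more. □

Together with Lemma 2.2, this proves Theorem 1.1 with $K^*=40K$. A standard duality argument [8] gives the form that is convenient inside larger problems.

**Corollary 4.7.** *For every feasible point of (LP), there is a distribution over integral solutions, all respecting the capacities, that opens each facility $i$ with probability at most $K^*y_i$ and has expected assignment cost at most $K^*\cdot\mathrm{Con}$.*

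*Proof.* Represent an integral solution by its opening vector and its assignment cost. Suppose that $K^*(y,\mathrm{Con})$ dominates no convex combination of these vectors. Then some nonnegative linear function is strictly smaller on it than on all of them.

After a perturbation and a scaling, this function has coefficient $1$ on the assignment cost. Taking its other coefficients as opening costs contradicts Theorem 4.6. □

## 5 Conclusions

For unit demands, the blowup in capacities that the natural relaxation requires can be avoided by a linear program of polynomial size. Our program uses the metric to choose its auxiliary variables, and it is far too large for practical use. It would be good to find a simple one with a small gap.

Two extensions lie outside the present argument. Demands written in binary would include the minimum knapsack problem, where our dynamic programs are no longer polynomial. Lower bounds on the loads, which are also studied in [1], break a fact that our rounding relies on: opening more facilities never destroys feasibility.
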